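# How Large Must a Sufficiently Accurate Model Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficiently accurate model learning fits a dynamics model under $K$ constraints on its mean error in chosen regions, and is solved through its Lagrangian dual. When some mixture of networks is strictly feasible, the dual value over networks with $n$ parameters can be matched by networks with $(K+1)n$ parameters. This paper studies how much of that factor is needed. The setting is ReLU networks with unrestricted real weights, exact satisfaction of the constraints, and data with a density of bounded support in a fixed state-input dimension $d\ge2$. If the dual is taken over networks with one or two hidden layers, and $n$ is large relative to $K$, the worst-case factor is $K^{1-1/d+o(1)}$. The lower bound holds against networks of every depth, and the upper bound uses four hidden layers. If the dual is taken over networks with four or more hidden layers, the factor is $\Theta(K)$ for large $n$. If $d=2$ and all networks have one hidden layer, the factor $K+1$ in width is asymptotically exact, and below it the objective can exceed the dual value by any prescribed ratio.

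## I. Introduction

A controller often needs its model to be accurate in a few places, such as near a goal or near the ground. Zhang, Paternain and Ribeiro [1], extending [2], express such needs as constraints on the mean error in given regions. The aim is to direct the capacity of a small network to where it matters. They train on the Lagrangian dual, using networks with two hidden layers.

Theorem 1 of [1] supports this method. It bounds the large-sample difference between the dual value and the optimum over a large function class by $L\epsilon(1+\|\lambda^\star_{L\epsilon}\|_1)$. Here $\epsilon$ is the approximation error of the networks, $L$ is a Lipschitz constant, and $\lambda^\star_{L\epsilon}$ is the multiplier of the problem whose constraints are tightened by $L\epsilon$. That problem is feasible only if every tolerance is at least $L\epsilon$. For noiseless dynamics, an $\epsilon$-approximation of the true system then meets all the constraints already. So the bound does not reach the case in which capacity is scarce and has to be directed.

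Later work has a similar scope. The bounds in [3]–[5] also depend on how well the parameterization approximates a convex function class, and [4] controls the constraint violation of Lagrangian minimizers in these terms. Rahimi, Pougkakiotis and Kalogerias [6] remove the approximation term by letting a kernel class grow with the sample size. For under-parameterized linear multi-task networks, weighted losses are known to miss some optimal tradeoffs [7].

One guarantee needs no approximation hypothesis. Cotter, Jiang and Sridharan [8] show that the dual is realized by a random mixture of $K+1$ models. For a convex loss the models can be averaged, which gives one network that is $K+1$ times larger. Derandomization by choosing a model at each input, as in [9], also keeps every model of the mixture. A planner evaluates its model many times per step, so this factor matters. Showing that a mixture needs $K+1$ members would not settle it, because an unrelated small network might do as well.

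We determine the worst-case factor in three cases, for fixed dimension $d$ and large network size $n$, under the assumptions of Section II.

| Networks in the dual | Networks that must match its value | Worst-case factor |
|---|---|---|
| One or two hidden layers | Any depth (four hidden layers suffice) | $K^{1-1/d+o(1)}$ in size |
| Four or more hidden layers | Any depth | $\Theta(K)$ in size |
| One hidden layer, $d=2$ | One hidden layer | $(K+1)(1-o(1))$ in width |

We know of no earlier upper bound on this factor that is sublinear in $K$, and of no earlier lower bound against networks with arbitrary depth and real weights. The nearest analogue is the result of Blanc, Hayderi, Koch and Tan [10] that the loss of circuit size in the hardcore theorem is necessary. It concerns Boolean circuits, and its parameter is an advantage rather than a number of constraints.

Section II sets up the problem and Section III states the results. Sections IV, V and VI prove them, and Section VII concludes. Supporting lemmas are proved in the appendices.

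## II. Selective Accuracy with Finite Capacity

Let $z=(x_t,u_t)\in\mathbb R^d$, $d\ge2$, collect the state and the input. Let $y\in\mathbb R^q$, $q\le d$, be the next state or its residual from a base model. An *instance* consists of a distribution of $(z,y)$, measurable regions $A_1,\dots,A_K$, and tolerances $\tau_1,\dots,\tau_K>0$. The risks of a model $\phi$ are

$$R_0(\phi)=\mathbb E\|\phi(z)-y\|_2,\qquad R_k(\phi)=\mathbb E\big[\|\phi(z)-y\|_2\,\mathbb I_{A_k}\big].$$

For a class $\mathcal F$ of models, the primal and dual values are

$$P(\mathcal F)=\inf\{R_0(\phi):\phi\in\mathcal F,\ R_k(\phi)\le\tau_k\text{ for }k=1,\dots,K\},$$

$$D(\mathcal F)=\sup_{\lambda\ge0}\ \inf_{\phi\in\mathcal F}\Big[R_0(\phi)+\sum_{k=1}^K\lambda_k\big(R_k(\phi)-\tau_k\big)\Big].$$

This is the selective accuracy problem of [1, Example 1] with $K$ regions. If no model is feasible, then $P(\mathcal F)=\infty$. A class $\mathcal G$ *matches* the dual value of $\mathcal F$ if $P(\mathcal G)\le D(\mathcal F)$.

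A *mixture* consists of finitely many models $\phi_j$ with probabilities $p_j$. Its risks are $\sum_jp_jR_k(\phi_j)$.

**Definition 1.** An instance is *admissible* for $\mathcal F$ if $z$ has a density of bounded support, $\mathbb E\|y\|_2<\infty$, and some mixture of models in $\mathcal F$ satisfies every constraint strictly. It is *noiseless* if $y=f(z)$ for a smooth function $f$.

The strict feasibility is Slater's condition for mixtures. It makes the dual value finite and the optimal multipliers bounded.

**Definition 2.** In a *network*, each hidden unit applies $\sigma(t)=\max(t,0)$ to an affine function of some inputs and some units of earlier layers. The outputs are affine functions of inputs and hidden units. The *size* is the number of edges present plus one bias for each hidden or output unit. We write:

- $\mathcal N_l(n)$ for the networks of size at most $n$ with at most $l$ hidden layers;
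- $\mathcal W(n)$ for the networks with one hidden layer of at most $n$ units.

The PReLU unit used in [1] is a combination of two ReLU units. Allowing it changes sizes by a constant factor and leaves $\mathcal W(n)$ unchanged.

The following fact is standard; compare [8].

**Lemma 1.** *If an instance is admissible for $\mathcal F$, then $D(\mathcal F)$ is the infimum of the objective over strictly feasible mixtures of at most $K+1$ models in $\mathcal F$.*

*Proof.* See Appendix A. ∎

The risks are convex in $\phi$, so the average $\sum_jp_j\phi_j$ does at least as well as the mixture. On admissible instances this gives the baseline

$$P\big(\mathcal N_l((K+1)n)\big)\le D\big(\mathcal N_l(n)\big),\qquad P\big(\mathcal W((K+1)n)\big)\le D\big(\mathcal W(n)\big).\tag{1}$$

## III. The Cost of Matching the Dual Value

The main theorem covers the depth used in [1].

**Theorem 1.** *Let $d\ge2$ and $K\ge1$.*

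*(i) For every $n\ge19d$ there is a noiseless instance, admissible for $\mathcal N_1(n)$, whose regions are $K$ disjoint cubes, such that every feasible network of any depth has size greater than*

$$\frac{n\,K^{1-1/d}}{114\,d^2}.$$

*(ii) For every $\gamma>0$ there is $C=C(d,\gamma)$ such that every instance admissible for $\mathcal N_2(n)$ satisfies*

$$P\big(\mathcal N_4(W)\big)\le D\big(\mathcal N_2(n)\big),\qquad W=C\big(nK^{1-1/d+\gamma}+K^{2d+2}\big).$$

*Proof.* See Section IV. ∎

Since $\mathcal N_1(n)\subset\mathcal N_2(n)$, both parts apply to both classes.

The exponent has a geometric explanation. Space can be cut into about $K$ pieces, on each of which only about $nK^{-1/d}$ parameters of a given network matter. The $K+1$ networks of a mixture have about $K^2$ such pieces in total. We show that about $K$ of them suffice to reproduce all the risks. Part (i) shows that no other construction has a better exponent.

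Two more layers in the dual remove this saving.

**Theorem 2.** *For every $d\ge2$ there is $c>0$ with the following property. For all $K\ge1$ and $n\ge K^3/c$ there is a noiseless instance, admissible for $\mathcal N_4(n)$, whose regions are $K$ disjoint boxes, such that every feasible network of any depth has size greater than $cnK$.*

*Proof.* See Section V. ∎

The saving is also lost if a shallow network may only be widened.

**Theorem 3.** *Let $d=2$ and $q=1$. For every $K\ge1$, every positive multiple $n$ of $8$, and every $M\ge1$, there is a noiseless instance with $K$ disjoint regions, admissible for $\mathcal W(n)$, such that*

$$P\big(\mathcal W(n')\big)>M\,D\big(\mathcal W(n)\big)\qquad\text{for all }n'<(K+1)(n-1).$$

*Proof.* See Section VI. ∎

By (1), the gap closes at width $(K+1)n$. With a single region, for example, it is unbounded at width $2n-3$ and closed at width $2n$.

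These lower bounds are not caused by a shortage of data. By the law of large numbers, a strictly feasible mixture is almost surely feasible on all large samples. The empirical dual of [1] is therefore at most $D(\mathcal F)+o(1)$, even when no network of the sizes above is feasible.

The results have limits. The lower bounds use narrow features and large weights, and they do not contradict the additive bounds of [1], [3], [4]. Theorems 1(i) and 2 concern exact feasibility: in their instances the zero model exceeds each tolerance by the factor $1+1/(2K-1)$. Theorem 1(ii) is an existence result and does not describe the output of gradient training.

## IV. Proof of Theorem 1

Subsections A and B prove part (i). Subsections C to E prove part (ii).

### A. A Counting Argument

In the lower bounds only the first coordinate of $y$ is nonzero. Discarding the other outputs of a network cannot increase its risks, so we treat outputs as scalars.

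**Lemma 2.** *Fix $W$, a box $Z\subset\mathbb R^d$, and $\delta>0$. The networks of size at most $W$ and any depth, with outputs clipped to $[0,1]$, have an $\eta$-cover in $L^1(Z)$ by $O(\eta^{-W-\delta})$ functions with values in $[0,1]$, as $\eta\to0$.*

*Proof.* See Appendix B. ∎

The constant in Lemma 2 may be very large, but the exponent does not depend on depth. We therefore send a resolution parameter $Q$ to infinity while everything else stays fixed.

Fix disjoint boxes $A_1,\dots,A_K\subset Z$ and an integer $b\ge1$. Suppose that for each large $Q$ these regions contain given families of pairwise disjoint closed boxes, called *cells*, all of the same volume $v=\Theta(Q^{-\nu})$. A *marking* of a region selects a set of *used* cells and, among these, exactly $b$ *marked* cells.

Markings of all the regions define an instance. Let $z$ be uniform on the used cells, with $y=1$ on marked cells and $y=0$ on the other used cells. These values extend to a smooth function. With $\mu$ the probability of one used cell, set

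$$\tau_k=\Big(1-\frac1{2K}\Big)b\mu .$$

Call $\phi_k$ a *specialist* for $A_k$ if it equals $y$ on the used cells of $A_k$ and vanishes on the other regions. The uniform mixture of $K$ specialists has risk $(1-1/K)b\mu<\tau_k$ in each region. Hence the instance is admissible for any class that contains a specialist for each region.

Put $H=(8K+1)b$. A set $T$ of cells of one region *catches* a marking if it contains at least $b/(8K)$ marked cells and at most $H$ used cells.

**Lemma 3.** *Let the regions be marked independently at random. Suppose each fixed set $T$ catches the marking of its region with probability $O(Q^{-\rho})$, uniformly in $T$. If $\nu W<K\rho$, then for large $Q$ there are markings for which no network of size at most $W$ is feasible.*

*Proof.* Take the cover of Lemma 2 with $\eta=vb/(4K)$. It does not depend on the markings.

Suppose some network is feasible. Clipping does not increase its risks, so some element $\chi$ of the cover has

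$$R_k(\chi)\le\tau_k+\frac{\mu\eta}{v}=\Big(1-\frac1{4K}\Big)b\mu\qquad(k=1,\dots,K).$$

Write $\bar\chi$ for the average of $\chi$ on a cell. Since $0\le\chi\le1$, this says that in each region

$$\sum_{\text{marked}}\bar\chi\;-\sum_{\text{used, unmarked}}\bar\chi\;\ge\;\frac b{4K}.$$

Let $T_k$ consist of the cells of $A_k$ with $\bar\chi\ge1/(8K)$. Marked cells outside $T_k$ contribute at most $b/(8K)$ to the first sum, so $T_k$ contains at least $b/(8K)$ marked cells. The second sum is at most $b$, so $T_k$ contains at most $8Kb$ used unmarked cells. Thus every $T_k$ catches the marking of its region.

The sets $T_k$ depend only on $\chi$. By independence and a union bound, a feasible network exists with probability $O(Q^{\nu(W+\delta)-K\rho})$. For small $\delta$ this tends to zero. ∎

### B. Lower Bound

Let $A_k=(2k,2k+1)^d$ and $s=\lfloor n/(19d)\rfloor$. Divide $(2k,2k+1)$ into $Q$ equal intervals and keep their closed middle halves. The cells are the products of these halves. They are indexed by $\{1,\dots,Q\}^d$, and $\nu=d$.

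In each region, draw independent uniform $s$-element subsets $S_1,\dots,S_d$ of $\{1,\dots,Q\}$. The cell $(g_1,\dots,g_d)$ is used if $g_i\in S_i$ for at least $d-1$ indices $i$. It is marked if this holds for all $d$ indices. Thus $b=s^d$.

Four units compute a *bump*: a function of one variable that equals $1$ on a given closed interval and vanishes outside a slightly larger one. Let $\beta_g$ be a bump for the $g$-th middle half, and let $\beta$ be a bump for $[2k,2k+1]$. Then

$$\phi_k(z)=\sum_{i=1}^d\sum_{g\in S_i}\beta_g(z_i)-(d-1)\beta(z_1)$$

is a specialist for $A_k$. It has one hidden layer and size at most $3(4ds+4)+d\le19ds\le n$.

Suppose $T$ catches the marking. Its marked cells number at least $s^d/(8K)$. So for some $i$ their $i$-th indices take at least

$$\rho=\big\lceil s(8K)^{-1/d}\big\rceil$$

distinct values.

Fix $i$ and condition on the sets $S_j$ with $j\ne i$. Let $T'$ be the cells of $T$ with $g_j\in S_j$ for all $j\neq i$. These are all used, and they include every marked cell of $T$. If $|T'|>H$, then $T$ cannot catch the marking. Otherwise the $i$-th indices of $T'$ form a fixed set of at most $H$ values. The probability that $S_i$ contains $\rho$ of them is at most $\binom H\rho(s/Q)^\rho$.

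Summing over $i$, the probability of catching is $O(Q^{-\rho})$. Since $s\ge n/(38d)$ and $8^{1/d}<3$,

$$\frac{K\rho}{d}>\frac{nK^{1-1/d}}{114\,d^2}.$$

Lemma 3 now gives part (i). ∎

### C. Local Networks

The upper bound uses the cutting theorem of Chazelle and Friedman [11], in its weighted form [12].

**Theorem 4** ([11], [12]). *For every finite weighted family of hyperplanes in $\mathbb R^d$ and every $r\ge1$, there are $O_d(r^d)$ disjoint open sets whose closures cover $\mathbb R^d$, with the following properties. Each is an intersection of at most $d+1$ half-spaces, and the hyperplanes meeting it carry at most a fraction $1/r$ of the total weight.*

The kinks of second-layer units are not hyperplanes, so we apply this theorem repeatedly.

**Lemma 4.** *There is $C_0=C_0(d)$ such that the following holds for every $\phi\in\mathcal N_2(n)$, real $r\ge1$, and integer $\kappa\ge1$. Up to a null set, $\mathbb R^d$ splits into at most $(C_0r^d)^\kappa$ open pieces, each an intersection of at most $(d+1)\kappa$ half-spaces. On each piece, $\phi$ agrees with a network with at most two hidden layers and size at most $C_0(\kappa nr^{1-\kappa}+1)$.*

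*Proof.* Let $\Delta$ be open and convex. Call a first-layer unit *live* on $\Delta$ if its argument takes both signs there. A second-layer unit with no live parent has an argument that is affine on $\Delta$. Call it *split* if that argument takes both signs. Let $E(\Delta)$ count the edges leaving live units, and let $F(\Delta)$ count the split units.

Form two families of hyperplanes. The first contains the zero sets of the arguments of live units, weighted by out-degree. The second contains those of the split units, weighted equally. Normalize each family of positive weight to total weight one. Apply Theorem 4 with parameter $2r$, and intersect the resulting sets with $\Delta$.

A unit that is split on a new piece $\Delta'$ was either split on $\Delta$ or had a live parent on $\Delta$. Therefore

$$E(\Delta')\le E(\Delta)/r,\qquad F(\Delta')\le F(\Delta)/r+E(\Delta).$$

Start from $\mathbb R^d$ and subdivide $\kappa$ times. By induction, the final pieces have $E\le nr^{-\kappa}$ and $F\le(\kappa+1)nr^{1-\kappa}$.

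On a final piece, keep the live units that have an outgoing edge, their children, and the split units. Every other relevant unit is affine there and can be absorbed into biases and edges from the inputs. The resulting network has size $O_d(E+F+1)$. ∎

### D. Sparse Mixing

We next reproduce the risks of a mixture with few pieces. The following rounding lemma is of the kind proved by Bansal [13], who shows how to preserve linear equations while retaining concentration. A short direct proof is included.

**Lemma 5.** *Let a finite set $I$ be covered by subsets $I_a$, indexed by a finite set $X$. Suppose $w^0\in[0,1]^I$ satisfies $r$ given affine equations and $\sum_{i\in I_a}w^0_i\le1$ for all $a$. Then some $w\in[0,1]^I$ satisfies the same equations, has at most $2r$ entries in $(0,1)$, and obeys*

$$\sum_{i\in I_a}w_i\le B:=2\log_2|X|+2\qquad\text{for all }a\in X.$$

*Proof.* See Appendix C. ∎

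**Lemma 6.** *Let $X$ be finite, let $p$ be a probability vector on $\{0,\dots,K\}$, and let $v(a,j)\in\mathbb R^{K+1}$ for $a\in X$ and $0\le j\le K$. For each $j$, fix a partition of $X$ into at most $m$ blocks. Then there are probability vectors $\pi(a,\cdot)$ such that*

$$\sum_{a,j}\pi(a,j)v(a,j)=\sum_{a,j}p_jv(a,j),\tag{2}$$

*and only $O\big((K+m)\log^2(2K|X|)\big)$ pairs $(j,\Delta)$ are active. Here $\Delta$ is a block of the $j$-th partition, and the pair is active if $\pi(a,j)>0$ for some $a\in\Delta$.*

*Proof.* Relabel so that $p_0\ge1/(K+1)$. The case $p_0=1$ is trivial. Otherwise put $\hat p_j=p_j/(1-p_0)$ for $j\ge1$. Subtracting from $v(a,\cdot)$ a vector that depends only on $a$ does not affect (2). So we may assume

$$\sum_{j\ge1}\hat p_jv(a,j)=0\qquad\text{for all }a.$$

Let $I$ be the set of pairs $(j,\Delta)$ with $j\ge1$, and let $I_a$ contain those with $a\in\Delta$. For $w\in[0,1]^I$, let $w(a,j)$ be the entry of the pair $(j,\Delta)$ with $a\in\Delta$, and put $w(a)=\sum_{j\ge1}w(a,j)$.

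Set $w^0_{(j,\Delta)}=\hat p_j$. Then $w^0(a)=1$, and the entries of $w^0$ sum to at most $m$. Each use of Lemma 5 below preserves this sum and at most $K+2$ further equations. It therefore returns a vector with at most $m+2(K+3)$ nonzero entries.

Start with $\pi(a,0)=p_0$, with $\pi(a,j)=0$ for $j\ge1$, and with unassigned mass $\alpha(a)=1-p_0$. Equation (2) holds at the start, and every step will preserve it.

In one round, use Lemma 5 to find $w$ with $w(a)\le B$ and

$$\sum_a\alpha(a)\sum_{j\ge1}w(a,j)v(a,j)=0,\qquad \sum_a\alpha(a)w(a)=\sum_a\alpha(a).$$

These equations hold at $w^0$. Add $\alpha(a)w(a,j)/B$ to $\pi(a,j)$, and multiply $\alpha(a)$ by $1-w(a)/B\ge0$. The total unassigned mass shrinks by the factor $1-1/B$. After $\lceil B\ln(B(K+1)|X|)\rceil$ rounds, every $\alpha(a)$ is at most $p_0/B$.

To finish, use Lemma 5 to find $w$ with $w(a)\le B$ and

$$\sum_a\alpha(a)\Big[\sum_{j\ge1}w(a,j)v(a,j)+\big(1-w(a)\big)v(a,0)\Big]=0,$$

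which again holds at $w^0$. Add $\alpha(a)w(a,j)$ to $\pi(a,j)$ for $j\ge1$. Add $\alpha(a)(1-w(a))$, which is at least $-p_0$, to $\pi(a,0)$.

Each $\pi(a,\cdot)$ is now a probability vector. There were $O(\log^2(2K|X|))$ uses of Lemma 5, and at most $m$ pairs have $j=0$. ∎

### E. Assembling the Network

In this subsection constants depend only on $d$ and $\gamma$. Take a strictly feasible mixture of $\phi_0,\dots,\phi_K\in\mathcal N_2(n)$, and fix $\kappa$ with $1/(d\kappa)<\gamma$. Apply Lemma 4 to each $\phi_j$ with $r=K^{1/(d\kappa)}$. Each model gets $m=O(K)$ pieces, and each piece has a local network of size

$$O\big(nK^{-1/d+1/(d\kappa)}+1\big).$$

All the pieces together are bounded by $O(K^2)$ hyperplanes. Let $X$ be the set of open chambers of their arrangement, so $|X|=O(K^{2d})$. The pieces of each $\phi_j$ partition $X$.

Let $v(a,j)$ list the contributions of the event $z\in a$ to $R_0(\phi_j),\dots,R_K(\phi_j)$. Apply Lemma 6, and define $\bar\psi=\sum_j\pi(a,j)\phi_j$ on each chamber $a$. The hyperplanes have probability zero. By convexity and (2), every risk of $\bar\psi$ is at most the corresponding risk of the mixture.

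We approximate $\bar\psi$ by a network as follows.

1. Layers one and two contain the local networks of the active pairs. Layer one also contains $\sigma(g)$ and $\sigma(-g)$ for each hyperplane $\{g=0\}$ of the arrangement.
2. Layer three contains the positive and negative parts of the outputs of the local networks. For each chamber $a$, a linear function $t_a$ of $O(K)$ of these units equals $\bar\psi$ on $a$.
3. Let $G_a$ be the sum of those units $\sigma(\pm g)$ that vanish on $a$. It is positive on every other chamber. Layer four and the output compute, coordinatewise,
$$\psi_\Lambda=\sum_{a\in X}\big[\sigma(t_a-\Lambda G_a)-\sigma(-t_a-\Lambda G_a)\big].$$

The size of this network is

$$O\Big(K\log^2(2K)\big(nK^{-1/d+1/(d\kappa)}+1\big)+K^{2d+2}\Big)=O\big(nK^{1-1/d+\gamma}+K^{2d+2}\big).$$

As $\Lambda\to\infty$, $\psi_\Lambda$ tends to $\bar\psi$ on every chamber. It is bounded coordinatewise by $\sum_a|t_a|$, which is bounded on the support of $z$. By dominated convergence its risks tend to those of $\bar\psi$. Strict feasibility makes $\psi_\Lambda$ feasible for large $\Lambda$.

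Hence $P(\mathcal N_4(W))$ is at most the objective of the mixture. Lemma 1 completes the proof of part (ii). ∎

## V. Proof of Theorem 2

We use Lemma 3 again. This time, any fraction $1/(8K)$ of the marked cells of a region will impose independent equations on a constant fraction of the specialist's parameters.

### A. The Instance

Let $t=8K$, and let $h\ge t^2$ be a prime. Let $A_k$ be the box $[0,h]^2\times[0,1]^{d-2}$, translated by $2hk$ along the first axis. We describe one region in its own coordinates.

For each $a\in\{0,\dots,h-1\}^2$, the *site* $a$ is the box $\big(a+[0,\frac1{2t}]^2\big)\times[0,1]^{d-2}$. Cut each site along $z_1$ into $tQ$ slices of width $\omega=1/(2t^2Q)$, numbered from $0$. The cells are the closed middle halves of these slices, so $\nu=1$. All cells are used.

Draw $\theta_{i,r}$ independently and uniformly from $\{0,\dots,Q-1\}$, for $0\le i<t$ and $0\le r<h$. In site $a$, mark the cell numbered

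$$g(a)=\sum_{i=0}^{t-1}\theta_{i,\,(a_1+ia_2)\bmod h}.$$

Thus $b=h^2$. Write $g(a)=\langle u_a,\theta\rangle$, where $u_a\in\{0,1\}^{th}$.

### B. The Specialists

Two units compute a *step at $j$*, which is $0$ up to $j-\frac12$, is $1$ from $j$ on, and is linear in between. On site $a$ we have $z_1+iz_2\in a_1+ia_2+[0,\frac12]$ for $0\le i<t$. The specialist has the following layers.

1. Layer one contains the steps at $1,\dots,h-1$ applied to $z_1$. Their sum $\hat a$ equals $a_1$. For each $i$ it also contains the steps at $h,2h,\dots,(t-1)h$ applied to $z_1+iz_2$. Their sum is $m_i=\lfloor(a_1+ia_2)/h\rfloor$.
2. Layer two computes $r_i=\sigma(z_1+iz_2-hm_i)$, which lies in $\big((a_1+ia_2)\bmod h\big)+[0,\frac12]$.
3. Layer three applies the steps at $j=1,\dots,h-1$ to each $r_i$. Weight them by $\theta_{i,j}-\theta_{i,j-1}$, sum, and add $\sum_i\theta_{i,0}$. The result $\hat g$ equals $g(a)$ on site $a$ and lies in $[0,tQ]$ everywhere.
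4. Layer four applies a bump for $[\frac14,\frac34]$, supported in $[0,1]$, to $(z_1-\hat a)/\omega-\hat g$.

The output equals $y$ on every cell of the region. On the other regions $z_1\le-h$ or $z_1\ge2h$, so the argument of the bump is outside $[0,1]$ and the output is zero. The size is $O_d(th)$.

### C. The Probability of Catching

**Lemma 7.** *If $\Sigma$ is a set of at least $h^2/t$ sites, then the vectors $u_a$, $a\in\Sigma$, have rank at least $th/3$ over $\mathbb R$.*

*Proof.* See Appendix D. ∎

A set $T$ that catches the marking has at most $H$ cells, and it contains the marked cells of at least $h^2/t$ sites. There are at most $2^H$ choices for these cells within $T$.

By Lemma 7, each choice imposes on $\theta$ a linear system of rank at least $th/3$. Such a system determines that many coordinates from the others, so it holds with probability at most $Q^{-th/3}$. Lemma 3 therefore excludes all networks of size less than $Kth/3$.

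If $n$ exceeds a large constant times $K^3$, Bertrand's postulate gives a prime $h\ge t^2$ for which the specialists have size at most $n$ and $th=\Omega_d(n)$. This proves Theorem 2. ∎

## VI. Proof of Theorem 3

The instance forces a shallow network to rise by $1$ across $K+1$ stages. The rise at each stage appears as error in one test set, and each stage that is used costs at least $n-1$ units.

### A. The Instance

Divide an interval $(0,S)$ into consecutive open intervals whose *levels* read

$$0,1,\dots,K+1,K,\dots,1,0,1,\dots,$$

ending at $0$ after $n/8$ ascents and $n/8$ descents. Intervals of level $0$ or $K+1$ are *landings* and have length $2$. The others have length $1/K$, so consecutive landings are separated by a *flight* of length $1$. Write $\operatorname{lev}(x)$ for the level at $x$.

Let $\Omega=(0,S)^2$. In this section a *cell* is a product of two of the intervals, and a *grid line* is a line separating adjacent rows or columns of cells.

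The *core* is the union of the cells whose two levels are equal and the cells that are products of two landings. For $0\le k\le K$, the *test set* $T_k$ is the union of the cells with levels $(k+1,k)$. The test sets are disjoint from one another and from the core. Each is symmetric about the center $o$ of $\Omega$.

Let $y=1$ on cells with levels $(K+1,0)$ and $y=-1$ on cells with levels $(0,K+1)$. Let $y=0$ on the rest of the core and on the test sets.

Put $G=5MK$ and let $\eta>0$ be small. Shrink every cell by $\eta$ on each side. Spread probability $G\eta$ uniformly on the shrunken $T_0$, probability $\eta$ on each other shrunken test set, and the remainder on the shrunken core. For $k=1,\dots,K$, set

$$A_k=T_k,\qquad \tau_k=\frac{\eta}{K}\Big(1-\frac1G\Big).$$

For $0\le k\le K$, consider

$$\phi_k(z)=\mathbb I\{\operatorname{lev}(z_1)>k\}-\mathbb I\{\operatorname{lev}(z_2)>k\}.$$

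This function jumps across $n/2$ grid lines. Using two units per jump, a member of $\mathcal W(n)$ agrees with it on all shrunken cells. It equals $y$ on the core and on every test set except $T_k$, where its error is $1$.

The mixture with $p_0=2/G$ and $p_k=(1-2/G)/K$ is strictly feasible, and its objective is at most $3\eta$. So the instance is admissible and $D(\mathcal W(n))\le3\eta$.

### B. Lines That Avoid the Core

**Lemma 8.** *A line that meets $\Omega$ and misses the core is a grid line.*

*Proof.* The core is symmetric under exchanging coordinates. So we may write the line as $z_2=\alpha z_1+\beta$ with $|\alpha|\le1$.

While $z_1$ runs over a landing, $z_2$ avoids all landings and stays in one component of their complement in $\mathbb R$. Across a flight, $z_2$ changes by at most $1$, whereas distinct components are at distance at least $2$. Hence $z_2$ stays in one component for all $z_1\in(0,S)$. Since the line meets $\Omega$, this component is a closed flight.

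Over each flight in $z_1$, the line therefore crosses a unit square from its left side to its right side, and so meets both diagonals. The core cells of that square are strung along one diagonal. It is the rising diagonal if the two flights have the same direction, and the falling diagonal otherwise. Both cases occur.

A line of positive slope through a point of the rising diagonal enters one of the cells along it. The same holds for negative slope and the falling diagonal. Thus $\alpha=0$. Every row contains a core cell, so the line is a grid line. ∎

### C. Counting Units

Let $n'=(K+1)(n-1)-1$. Suppose that along some sequence $\eta\to0$ there are feasible networks $\psi\in\mathcal W(n')$ with $R_0(\psi)\le4M\eta$. Then $\psi\to y$ in $L^1$ on compact subsets of the core. The mean errors $e_k$ on the shrunken test sets satisfy

$$e_0\le\frac4{5K},\qquad e_k\le\frac{1-1/G}{K}\quad(k\ge1).\tag{3}$$

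Write $\psi$ as an affine function plus $\sum_ic_i\sigma(g_i)$, where each affine function $g_i$ has a coefficient vector of norm one. Pass to a subsequence on which every $g_i$ converges to some $g_i^*$. If the zero set of $g_i^*$ meets $\Omega$, call it the *limit line* of unit $i$.

Choose one side $H_\ell$ of each limit line $\ell$. On every compact subset of $\Omega$ that avoids the limit lines, eventually

$$\psi=J_0+\sum_\ell J_\ell\,\mathbb I_{H_\ell}.$$

Here $J_0$ and $J_\ell$ are affine functions that depend on $\eta$ but not on the compact set. Each $J_\ell$ is a linear combination of the $g_i$ with limit line $\ell$. We will use the fact that, for affine functions, boundedness or convergence in $L^1$ on a disc implies the same for the coefficients.

Suppose $\ell$ meets the core. Choose two small discs in one core cell, separated by $\ell$ and by no other limit line. On both discs $\psi$ tends to the same constant, so $J_\ell\to0$.

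By Lemma 8, all remaining limit lines are grid lines. Therefore, away from the limit lines,

$$\psi=U_I-V_{I'}+o(1)\qquad\text{on the cell }I\times I',$$

where $U_I$ and $V_{I'}$ are affine functions on the plane. For adjacent intervals, their differences are $\pm J_\ell$, with $\ell$ the grid line between them. We take $J_\ell=0$ if $\ell$ is not a limit line.

The core gives $U_I-V_{I'}\to0$ whenever $I$ and $I'$ have the same level. Up to $o(1)$, both functions are thus equal to one affine function $U_k$ that depends only on the level $k$. The core also gives $U_{K+1}-U_0\to1$.

On $T_k$ we have $\psi=U_{k+1}-U_k+o(1)$ away from the limit lines. By (3) these differences are bounded. Along a further subsequence they converge to affine functions $\delta_k$, and

$$\sum_{k=0}^K\delta_k=1,\qquad \liminf e_k\ge\frac1{|T_k|}\int_{T_k}|\delta_k|\ge|\delta_k(o)|.$$

The inequalities follow from Fatou's lemma and the symmetry of $T_k$. By (3), $|\delta_k(o)|<1/K$ for every $k$. These $K+1$ numbers sum to $1$, so none of them is zero.

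Fix $k$. For each of the $n/2$ grid lines $\ell$ between levels $k$ and $k+1$, we have $\pm J_\ell\to\delta_k\not\equiv0$. So $\ell$ is the limit line of at least one unit. If it belongs to exactly one unit $i$, then $\delta_k$ is a multiple of $g_i^*$ and its zero set is $\ell$. This can happen for only one of the $n/2$ lines.

Each $k$ therefore accounts for at least $n-1$ units, and different $k$ involve different lines. This gives $n'\ge(K+1)(n-1)$, a contradiction. Hence for all small $\eta$,

$$P(\mathcal W(n'))\ge4M\eta>M\,D(\mathcal W(n)).$$

Smaller widths follow by inclusion. ∎

## VII. Conclusion

When capacity is scarce, the dual of the sufficiently accurate problem reports the performance of a mixture, and a single model may have to be much larger to match it. In fixed dimension and for large networks, the worst-case factor is $K^{1-1/d+o(1)}$ when the dual uses one or two hidden layers and depth may be added. The elementary factor $K+1$ has the right order when the dual uses four or more hidden layers. It is asymptotically exact in the plane when all networks have one hidden layer.

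Three questions remain open: the factor when the dual uses three hidden layers, whether the loss $K^\gamma$ in Theorem 1(ii) can be removed, and whether a two-hidden-layer network can obtain the saving without added depth.

## Appendix A. Proof of Lemma 1

The risk vectors of mixtures form a convex subset of $\mathbb R_+^{K+1}$. The Lagrangian is affine in the risk vector, so passing to mixtures does not change the dual function. By Slater's theorem [14, Section 5.3.2], $D(\mathcal F)$ is the infimum of the objective over feasible mixtures. Blending in a small amount of a strictly feasible mixture shows that strictly feasible mixtures give the same infimum.

Given such a mixture, minimize its objective over its probabilities while holding its $K$ constraint risks fixed. This linear program has $K+1$ equality constraints, so it has an optimal solution with at most $K+1$ positive entries. ∎

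## Appendix B. Proof of Lemma 2

The proof combines the sign-counting argument of Goldberg and Jerrum [15] with Dudley's sampling argument [16]. We use Warren's theorem [17], in the form that allows zero signs [15]: $m$ real polynomials of bounded degree in $W$ variables have $O(m^W)$ sign vectors.

There are finitely many architectures of size at most $W$. Fix one, and fix a point $(z,t)\in Z\times(0,1)$. For each activation pattern, the arguments of the units and the output minus $t$ are polynomials of bounded degree in the parameters. Their signs determine the true activation pattern, layer by layer, and then whether the output exceeds $t$. So the subgraphs of the networks cut out $O(m^W)$ subsets of any $m$ points.

Suppose $M\ge2$ clipped networks are pairwise more than $\eta$ apart in $L^1(Z)$. A uniform point of $Z\times(0,1)$ separates the subgraphs of a given pair with probability greater than $\eta/|Z|$. By a union bound, some set of $\lceil2|Z|\eta^{-1}\ln M\rceil$ points separates all pairs.

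Hence $M=O((\eta^{-1}\ln M)^W)$, which gives $M=O(\eta^{-W-\delta})$. A maximal separated family is the required cover. ∎

## Appendix C. Proof of Lemma 5

Among the points of $[0,1]^I$ that satisfy the equations, let $w$ minimize

$$\Psi(w)=\sum_{a\in X}\Psi_a(w),\qquad \Psi_a(w)=\prod_{i\in I_a}(1+w_i)^{1/2}.$$

Then $\Psi(w)\le\Psi(w^0)\le e^{1/2}|X|$. Since $1+x\ge2^x$ on $[0,1]$, it follows that $\sum_{i\in I_a}w_i\le2\log_2|X|+\log_2e\le B$.

Let $F$ index the entries of $w$ in $(0,1)$. For $\xi$ supported on $F$, perturb $w_i$ to $w_i+t(1+w_i)\xi_i$. For $\xi$ in a subspace of dimension at least $|F|-r$, this perturbation is allowed for small $t$ of either sign. The second derivative of $\Psi$ at $t=0$ is then nonnegative, which reads

$$\sum_a\Psi_a(w)\Big(\sum_{i\in I_a}\xi_i\Big)^2\ \ge\ 2\sum_{i\in F}s_i\xi_i^2,\qquad s_i=\sum_{a:\,i\in I_a}\Psi_a(w)>0.$$

In the coordinates $\sqrt{s_i}\,\xi_i$, the left side is a positive semidefinite form with unit diagonal, so its trace is $|F|$. By the inequality, it has at least $|F|-r$ eigenvalues that are at least $2$. Thus $2(|F|-r)\le|F|$, or $|F|\le2r$. ∎

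## Appendix D. Proof of Lemma 7

Let $s=|\Sigma|$, and let $\Gamma$ be the Gram matrix of the vectors $u_a$, $a\in\Sigma$. View the sites as points of the affine plane over $\mathbb F_h$. The vector $u_a$ indicates the lines through $a$ in $t$ fixed directions. So $\Gamma$ has diagonal entries $t$ and all other entries in $\{0,1\}$.

Every point lies on $h+1$ lines, and every two distinct points lie on exactly one. Summing over all lines $\ell$ of the plane gives

$$\sum_\ell|\ell\cap\Sigma|^2=s^2+hs.$$

By the Cauchy–Schwarz inequality, each of the $h+1$ directions contributes at least $s^2/h$. The $t$ chosen directions therefore contribute at most $hs+ts^2/h$. Their contribution is the sum of the entries of $\Gamma$. Hence

$$\|\Gamma\|_F^2\le t^2s+hs+\frac{ts^2}{h}\le\frac{3ts^2}{h},$$

where the last step uses $t^2\le h\le ts/h$. Finally,

$$\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\|\Gamma\|_F^2}\ge\frac{(ts)^2}{3ts^2/h}=\frac{th}{3}.\qquad∎$$
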